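# Score-Function Variational Inference is Nearly Query-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-Box Variational Inference (BBVI) was introduced with the score-function gradient estimator, which needs only values of the target density. Its convergence theory, however, concerns estimators that use gradients or Hessians, and it has been unclear whether any of the resulting rates is optimal. We resolve both issues for Gaussian families and well-conditioned log-concave targets. In dimension $d$, projected stochastic gradient descent with the score-function estimator and an averaged baseline reaches excess KL divergence $\epsilon$ with $\widetilde O(d^3/\epsilon)$ density evaluations. We then prove that every adaptive randomized algorithm needs $\widetilde\Omega(d^3/\epsilon)$ value queries, $\widetilde\Omega(d^2/\epsilon)$ gradient queries, or $\widetilde\Omega(d/\epsilon)$ Hessian queries. These bounds hold for exact oracles, condition number at most three, and all $\epsilon$ between $e^{-cd}$ and $cd$. The score-function, reparameterization and Hessian-based estimators are therefore each nearly optimal for their own oracle. For mean-field families, the optimal counts are $\widetilde\Theta(d^2/\epsilon)$ values and $\widetilde\Theta(d/\epsilon)$ gradients.

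## 1 Introduction

Variational Inference (VI) approximates a target $\mu\propto e^{-V}$ by the closest member of a tractable family in KL divergence. The original BBVI algorithm (Paisley et al., 2012; Ranganath et al., 2014) runs stochastic gradient descent (SGD) with the score-function, or REINFORCE, estimator (Williams, 1992). It remains useful when the model cannot be differentiated (Parish, 2026), but it is known for high variance. Convergence rates for smooth, strongly log-concave targets are available for the reparameterization estimator, which uses $\nabla V$ (Domke et al., 2023; Kim et al., 2023), and for methods that use $\nabla^2V$ (Lambert et al., 2022; Diao et al., 2023). To our knowledge, two questions remain open. *What rate does score-function BBVI achieve on the same targets? Can any algorithm with the same access to $V$ beat these three methods?* Related work is discussed in Appx. A.

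Our **first** contribution is a convergence rate for score-function BBVI with the usual averaged baseline (Sec. 3). Two density evaluations per step suffice, and convergence is linear when the target belongs to the family (Thm. 3.2).

Our **second** and main contribution is a lower bound for all algorithms (Sec. 4). The difficulty is that the oracle is exact, so an algorithm can combine nearby queries to cancel a smooth perturbation. We hide the solution behind a smooth random field and show that such cancellation never yields more total information than independent noise would (Thm. 4.1).

Our **third** contribution is the resulting characterization of query complexity, up to logarithms, at constant condition number (Cor. 4.3):

| Oracle | Estimator attaining the bound | Full covariance | Mean-field |
|---|---|---|---|
| $V$ | score function | $d^3/\epsilon$ | $d^2/\epsilon$ |
| $V,\nabla V$ | reparameterization | $d^2/\epsilon$ | $d/\epsilon$ |
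| $V,\nabla V,\nabla^2V$ | Hessian-based | $d/\epsilon$ | not determined here |

## 2 Preliminaries

We write $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, and $\|X\|_4=(\mathbb E|X|^4)^{1/4}$. The symbol $\lesssim$ hides absolute constants. Throughout, $u\sim\mathcal N(0,I_d)$.

**Problem Setup.** The potential $V$ is $C^2$ with $\alpha I\preceq\nabla^2V\preceq\beta I$, where $\alpha>0$, and $\kappa=\beta/\alpha$. We treat two families together:

- Mean-field ($r=1$): $\mathcal C$ is the space of diagonal matrices.
- Full covariance ($r=2$): $\mathcal C$ is the space of symmetric matrices.

Each family has order $d^r$ parameters. Let $\Pi$ be the orthogonal projection onto $\mathcal C$. For $\theta=(m,C)$ with $0\prec C\in\mathcal C$, let $q_\theta$ be the law of $m+Cu$. The objective is

$$F(\theta)\triangleq\mathrm{KL}(q_\theta\|\mu)=\mathbb E V(m+Cu)-\log\det C+\text{const}.$$

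Its minimizer is $\theta^*$, and the excess KL divergence is $\Delta(\theta)\triangleq F(\theta)-F(\theta^*)$.

**Oracles.** An order-$k$ query at $x$ returns, exactly, all $\binom{d+k}{k}$ partial derivatives of $V$ at $x$ of order at most $k$. Algorithms may be randomized and adaptive, may query anywhere, and have unlimited computation.

**Score-Function Estimator.** At $x=m+Cu$, the log ratio $\log(q_\theta/\mu)$, up to a constant, and the score $\nabla_\theta\log q_\theta$ are

$$h(u)\triangleq V(m+Cu)-\tfrac12|u|^2,\qquad s(u)\triangleq\big(C^{-1}u,\ \Pi[C^{-1}(uu^\top-I)]\big).$$

From $K\ge2$ independent samples, the estimator with averaged baseline is

$$\hat g(\theta)\triangleq\frac1{K-1}\sum_{i=1}^K\big(h(u_i)-\bar h\big)s(u_i),\qquad \bar h\triangleq\frac1K\sum_{i=1}^Kh(u_i).\tag{1}$$

It is also called the leave-one-out estimator or VarGrad (Salimans & Knowles, 2014; Kool et al., 2019; Richter et al., 2020).

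**Misspecification.** Let $G_\theta(u)\triangleq\nabla V(m+Cu)-C^{-1}u$, so that $\mathcal I(\theta)\triangleq\mathbb E|G_\theta(u)|^2$ is the Fisher divergence of $q_\theta$ from $\mu$. Define

$$\rho\triangleq\frac1\alpha\inf_{B\in\mathcal C}\sup_x\|\nabla^2V(x)-B\|_{\rm op},\qquad \Gamma\triangleq\frac{\mathcal I(\theta^*)}{\alpha}+\rho^2.$$

Both vanish when $\mu$ belongs to the family. Since $\rho\le\kappa$, Lemma B.1 gives

$$\Gamma\le\min\{\kappa d+\kappa^2,\ 2\rho^2d\}.\tag{2}$$

The same lemma places $\theta^*$ in the convex set

$$\Theta\triangleq\{(m,C):C\in\mathcal C,\ \beta^{-1/2}I\preceq C\preceq\alpha^{-1/2}I\}.$$

## 3 Convergence of Score-Function Variational Inference

We first bound the second moment of (1) (Sec. 3.1) and then derive a rate (Sec. 3.2).

### 3.1 Variance Through Finite Differences

For a Gaussian with fixed isotropic covariance, REINFORCE with a function value as baseline is a randomized finite difference (Qiu et al., 2025, Thm. 3.2). The corresponding form of (1) is

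$$\hat g(\theta)=\binom K2^{-1}\sum_{i<j}g_{ij},\qquad g_{ij}\triangleq\tfrac12\big(h(u_i)-h(u_j)\big)\big(s(u_i)-s(u_j)\big).\tag{3}$$

Only differences of $h$ occur, and these are controlled by $\nabla h=CG_\theta$. This gives the following bound (proof in Appx. B.2).

**Theorem 3.1 (Second Moment).** *The estimator (1) is unbiased for $\nabla F(\theta)$. There is an absolute constant $c_0\ge2$ such that, for $2\le K\le2d^r$ and $\theta\in\Theta$,*

$$\mathbb E|\hat g(\theta)|^2\le M\big(\beta\Delta(\theta)+\alpha\Gamma\big),\qquad M\triangleq c_0\kappa d^r/K.\tag{4}$$

**Remark.** The bound does not involve the magnitude of $V$ or its normalizing constant. The noise that remains at the optimum comes only from misspecification.

### 3.2 Algorithm and Rate

> **Algorithm 1: Projected Score-Function BBVI**
>
> **Input:** $\theta_0\in\Theta$, batch size $K$, $t_0=\lceil2M\kappa\rceil$, and an integer $T\ge t_0$.
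>
> **For** $t=0,\dots,2T-1$:
> 1. Set $j_t=t_0+\max\{t-T,0\}$ and $\eta_t=2/(\alpha j_t)$.
> 2. Compute $\hat g(\theta_t)$ by (1) with fresh samples.
> 3. Set $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\eta_t\hat g(\theta_t))$, which clips the eigenvalues of $C$.
>
> **Output:** the average $\bar\theta$ of $\theta_T,\dots,\theta_{2T-1}$ with weights proportional to $j_t-1$.

Its guarantee is stated below (proof in Appx. B.3).

**Theorem 3.2 (Convergence).** *For $2\le K\le2d^r$, Algo. 1 satisfies*

$$\mathbb E\Delta(\bar\theta)\le\alpha|\theta_0-\theta^*|^2e^{-2T/t_0}+\frac{6M\Gamma}{T}.\tag{5}$$

*It therefore achieves $\mathbb E\Delta(\bar\theta)\le\epsilon$ with*

$$O\left(\kappa^2d^r\log\Big(e+\frac{\alpha|\theta_0-\theta^*|^2}{\epsilon}\Big)+\frac{\kappa d^r\Gamma}{\epsilon}\right)$$

*evaluations of $V$.*

**Remark.** By (2), the second term is at most $\kappa^2d^r(d+\kappa)/\epsilon$. It disappears when the target is in the family. At constant $\kappa$, the extra factor $d$ relative to reparameterization is unavoidable, as we show next.

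## 4 A Lower Bound for All Algorithms

We first bound the information that exact queries reveal about a hidden parameter (Sec. 4.1). We then make that parameter determine the solution of a VI problem (Sec. 4.2).

### 4.1 Information Behind a Smooth Random Field

Let $\mathcal A$ be a Euclidean space of dimension $P$, and let $S:\mathbb R^d\to\mathcal A$ be smooth with compact support. Draw $A\sim\mathcal N(0,\tau^2I_{\mathcal A})$. Independently, draw a centered Gaussian field $W:\mathbb R^d\to\mathcal A$ with independent coordinates, each of covariance $\sigma^2e^{-|x-x'|^2/\ell^2}$. We use its smooth version and define

$$f(x)\triangleq\langle S(x),A+W(x)\rangle.\tag{6}$$

The function $f$ is drawn once and then held fixed. The next result limits what queries to it reveal (proof in Appx. B.4).

**Theorem 4.1 (Information per Scalar).** *Suppose an algorithm makes $n$ adaptive order-$k$ queries to $f$, and let $N=n\binom{d+k}{k}$. Given its randomness and the answers, $A$ is Gaussian with precision matrix $\tau^{-2}I+J$, where*

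$$J\succeq0,\qquad \operatorname{tr}J\le N/\sigma^2.$$

**Remark.** Measuring $A$ along $N$ unit vectors with independent noise of variance $\sigma^2$ gives trace exactly $N/\sigma^2$. Thus no placement of the queries gains total information from the smoothness of $W$, whatever the correlation length $\ell$. The proof uses that the covariance of $W$ is the square of a kernel. For a constant scalar signal and value queries, the underlying matrix inequality is due to Vybíral (2020).

### 4.2 Query Complexity of Gaussian Variational Inference

For $0<\delta\le\frac12$, let $\mathcal V_\delta$ consist of the smooth potentials satisfying

$$\sup_x\|\nabla^2V(x)-I\|_{\rm op}\le\delta,\qquad V(x)=\tfrac12|x|^2\ \text{ for }|x|\ge8\sqrt d.$$

Every such potential has $\kappa\le3$. Our main result is the following (proof in Appx. B.5).

**Theorem 4.2 (Lower Bound).** *There are absolute constants $c,c',d_0>0$ with the following property. Let $d\ge d_0$, $r\in\{1,2\}$, $k\ge0$ and $e^{-cd}\le\epsilon\le c\delta^2d$. Suppose an algorithm makes at most $n$ order-$k$ queries and, for every $V\in\mathcal V_\delta$, returns $\hat\theta$ with $\Delta(\hat\theta)\le\epsilon$ with probability at least $1/2$. Then*

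$$n\binom{d+k}{k}\ge\frac{c'\delta^2d^{r+1}}{\epsilon\log^3(d^2/\epsilon)}.$$

**Remark.** For $r=2$, the hard potential equals $\frac12x^\top(I+A+W(x))x$ on the bulk of the target. The field varies slowly enough to preserve convexity, yet fast enough that Gaussian averaging almost erases it. Solving VI therefore reveals the order $d^2$ entries of $A$, while Thm. 4.1 limits how fast they can be learned.

Matching upper bounds give the table in Sec. 1 (proof in Appx. B.6).

**Corollary 4.3 (Optimal Query Complexity).** *In the range of Thm. 4.2 and for $0\le k\le r$, the minimax number of order-$k$ queries on $\mathcal V_\delta$ is*

$$\widetilde\Theta\big(\delta^2d^{\,r+1-k}/\epsilon\big),$$

*where the tilde hides powers of $\log(d^2/\epsilon)$. For $k=0$, it is attained by Algo. 1 with $K=2$.*

**Remark.** For full covariance, all three estimators read the same number of scalars up to logarithms. In particular, no control variate, sample reuse or quadrature rule lets a gradient-based method match the worst-case dimension dependence of Hessian-based VI.

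## 5 Conclusion

We determined the query complexity of Gaussian VI for well-conditioned targets, up to logarithms, in both dimension and accuracy. Score-function BBVI with an averaged baseline is nearly optimal among all methods that use density values. Its slowdown by a factor $d$ reflects the information that a value query lacks relative to a gradient query.

## References

- Adler, R. and Taylor, J. *Random Fields and Geometry*. Springer, 2007.
- Challis, E. and Barber, D. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- Diao, M., Balasubramanian, K., Chewi, S., and Salim, A. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*, 2023.
- Domke, J. Provable gradient variance guarantees for black-box variational inference. *NeurIPS*, 2019.
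- Domke, J. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.
- Domke, J., Gower, R., and Garrigos, G. Provable convergence guarantees for black-box variational inference. *NeurIPS*, 2023.
- Ge, R., Lee, H., and Lu, J. Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds. *STOC*, 2020.
- Hinrichs, A., Krieg, D., Novak, E., and Vybíral, J. Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity*, 2021.
- Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- Kim, K., Oh, J., Wu, K., Ma, Y.-A., and Gardner, J. On the convergence of black-box variational inference. *NeurIPS*, 2023.
- Kim, K., Ma, Y.-A., and Gardner, J. Linear convergence of black-box variational inference: Should we stick the landing? *AISTATS*, 2024.
- Kim, K., Ma, Y.-A., Campbell, T., and Gardner, J. Nearly dimension-independent convergence of mean-field black-box variational inference. *NeurIPS*, 2025.
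- Kool, W., van Hoof, H., and Welling, M. Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*, 2019.
- Labarrière, H., Molinari, C., Villa, S., and Rosasco, L. SGD for variational inference: Tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531, 2026.
- Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.
- Le Fay, Y., Chopin, N., and Barthelmé, S. Least squares variational inference. *NeurIPS*, 2025.
- Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Paisley, J., Blei, D., and Jordan, M. Variational Bayesian inference with stochastic search. *ICML*, 2012.
- Parish, E. Multifidelity variational inference for derivative-free PDE-constrained inverse problems. arXiv:2610.37359, 2026.
- Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.
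- Qiu, J., Xie, Z., Yan, X., Yang, Y., and Shu, Y. Zeroth-order optimization is secretly single-step policy optimization. arXiv:2506.14460, 2025.
- Ranganath, R., Gerrish, S., and Blei, D. Black box variational inference. *AISTATS*, 2014.
- Richter, L., Boustati, A., Nüsken, N., Ruiz, F., and Akyildiz, Ö. D. VarGrad: A low-variance gradient estimator for variational inference. *NeurIPS*, 2020.
- Roeder, G., Wu, Y., and Duvenaud, D. Sticking the landing: Simple, lower-variance gradient estimators for variational inference. *NeurIPS*, 2017.
- Salimans, T. and Knowles, D. On using control variates with stochastic approximation for variational Bayes and its connection to stochastic linear regression. arXiv:1401.1022, 2014.
- Shamir, O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
- Stich, S. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
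- Traub, J., Wasilkowski, G., and Woźniakowski, H. *Information-Based Complexity*. Academic Press, 1988.
- Vaidyan, K. K. T., Alacaoglu, A., and Friedlander, M. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334, 2026.
- Vybíral, J. A variant of Schur's product theorem and its applications. *Adv. Math.*, 2020.
- Williams, R. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Mach. Learn.*, 1992.

## A Related Work

**Upper Bounds for Gaussian VI.** Challis & Barber (2013) and Domke (2020) established convexity and smoothness in location-scale parameters, and the latter proposed projecting the scale matrix. Domke et al. (2023) and Kim et al. (2023) proved rates for reparameterization gradients. Later work covers linear convergence for well-specified families (Kim et al., 2024), mean-field families (Kim et al., 2025), preconditioning (Labarrière et al., 2026) and last iterates (Vaidyan et al., 2026). Lambert et al. (2022) and Diao et al. (2023) analyze Hessian-based methods. The upper bounds for $k\ge1$ in Cor. 4.3 belong to this line of work, and we rederive them only to use one error measure throughout.

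**Derivative-Free Methods.** Richter et al. (2020) study the variance of (1) without giving a query complexity. Le Fay et al. (2025) analyze a different, regression-based method under relative smoothness and convexity assumptions on the variational objective. Thm. 3.2 covers the standard estimator and places assumptions only on the target. Bounding a finite difference through Gaussian smoothing or concentration is familiar in zeroth-order optimization (Nesterov & Spokoiny, 2017; Shamir, 2017).

**Lower Bounds.** Domke (2019) showed that a variance bound for the reparameterization estimator is tight, which leaves other algorithms unconstrained. Oracle lower bounds are known for normalizing constants (Ge et al., 2020) and sampling (Chewi et al., 2023). Gaussian priors are a classical tool for handling adaptive queries (Traub et al., 1988). The closest technique is the inequality $G\circ G\succeq\mathbf 1\mathbf 1^\top/n$ for $n\times n$ correlation matrices (Vybíral, 2020), which Hinrichs et al. (2021) apply to quadrature. Thm. 4.1 extends it to vector signals and derivative observations. The bound on the trace, rather than on each direction separately, is what yields the sharp power of $d$.

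## B Proofs

### B.1 Properties of the Objective

**Lemma B.1.**

*(a) $F$ is $\alpha$-strongly convex and has a unique minimizer. Moreover,*

$$\nabla F=\mathbb E[hs]=\big(\mathbb EG_\theta,\ \Pi\,\mathbb E[G_\theta u^\top]\big)=\big(\mathbb EG_\theta,\ \Pi\,\mathbb E\nabla G_\theta\big),\tag{7}$$

*and both $|\nabla F(\theta)|^2$ and $|\mathbb E\nabla G_\theta|^2$ are at most $\mathcal I(\theta)$.*

*(b) $\theta^*\in\Theta$ and $\mathcal I(\theta^*)\le\alpha d\min\{\kappa,\rho^2\}$.*

*(c) For $\theta\in\Theta$, $\mathcal I(\theta)\le3\mathcal I(\theta^*)+6\beta\Delta(\theta)$.*

*Proof.* (a) Strong convexity follows from $\mathbb E|m-m'+(C-C')u|^2=|\theta-\theta'|^2$ and the convexity of $-\log\det$. A minimizer exists because $F$ diverges at infinity and as $C$ becomes singular.

Differentiating $\int q_\theta\log(q_\theta/\mu)$ and using $\mathbb Es=0$ gives the first identity in (7). Differentiating $\mathbb EV(m+Cu)-\log\det C$ gives the second, and Gaussian integration by parts gives the third. Bessel's inequality gives $|\mathbb EG_\theta|^2+|\mathbb E[G_\theta u^\top]|^2\le\mathcal I(\theta)$, which implies both bounds.

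(b) Work at $\theta^*=(m,C)$ and put $H=\mathbb E\nabla^2V(m+Cu)$. By (7), $\mathbb EG_{\theta^*}=0$ and $\Pi[HC]=C^{-1}$. For $r=1$, this says $\Pi H=C^{-2}$. For $r=2$, it says $HC+CH=2C^{-1}$, whose unique solution in $H$ is $C^{-2}$. In both cases $C^{-2}=\Pi H$ has spectrum in $[\alpha,\beta]$, so $\theta^*\in\Theta$.

The Gaussian Poincaré inequality gives

$$\mathcal I(\theta^*)\le\mathbb E|(\nabla^2V-C^{-2})C|^2.$$

The matrix $\Pi H$ minimizes $\mathbb E|\nabla^2V-B|^2$ over $B\in\mathcal C$, so the right side is at most $\alpha\rho^2d$. Alternatively, expand the square and use $(\nabla^2V)^2\preceq\beta\nabla^2V$. This gives the bound

$$\beta\operatorname{tr}(HC^2)-2\operatorname{tr}H+\operatorname{tr}C^{-2}=\beta d-\operatorname{tr}H\le\beta d.$$

(c) Let $\varphi(t)=-\log t$ for $t\ge\beta^{-1/2}$, extended to a $C^2$ function on $\mathbb R$ with $\varphi''=\beta$ below that point. Then $C\mapsto\operatorname{tr}\varphi(C)$ is convex. Its gradient $\varphi'(C)$ is $\beta$-Lipschitz, because scalar Lipschitz functions keep their constant in Frobenius norm on symmetric matrices.

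Since $\nabla F(\theta^*)=0$, we can write $\Delta$ as a sum of Bregman divergences:

$$\Delta(\theta)=\mathbb E D_V(m+Cu,m^*+C^*u)+D_{\operatorname{tr}\varphi}(C,C^*).$$

Every convex $\beta$-smooth function $\psi$ satisfies $|\nabla\psi(a)-\nabla\psi(b)|^2\le2\beta D_\psi(a,b)$. Hence

$$\mathbb E|\nabla V(m+Cu)-\nabla V(m^*+C^*u)|^2+|C^{-1}-(C^*)^{-1}|^2\le2\beta\Delta(\theta).$$

Now write $G_\theta$ as $G_{\theta^*}$ plus the two corresponding differences, and use $|a+b+c|^2\le3(|a|^2+|b|^2+|c|^2)$. ∎

### B.2 Proof of Thm. 3.1

Since $\mathbb Es=0$, we have $\mathbb Eg_{12}=\mathbb E[hs]=\nabla F$. Unbiasedness follows from (3).

For the second moment, we use the interpolation argument of Maurey and Pisier (Pisier, 1986). Let $u'$ be an independent copy of $u$, and put $u_t=u\sin t+u'\cos t$. For a $C^1$ function $\psi$,

$$\psi(u)-\psi(u')=\int_0^{\pi/2}\langle\nabla\psi(u_t),\dot u_t\rangle\,dt.$$

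The vectors $u_t$ and $\dot u_t$ are independent standard Gaussians. Minkowski's and Jensen's inequalities therefore give

$$\|\psi-\mathbb E\psi\|_4\le\|\psi(u)-\psi(u')\|_4\lesssim\|\nabla\psi\|_4.\tag{8}$$

By approximation, (8) also holds for Lipschitz $\psi$.

We have $\nabla G_\theta-\mathbb E\nabla G_\theta=(\nabla^2V-\mathbb E\nabla^2V)C$, whose operator norm is at most $2\rho\sqrt\alpha$. By Lemma B.1(a), $G_\theta$ is thus Lipschitz with constant $\sqrt{\mathcal I(\theta)}+2\rho\sqrt\alpha$. Applying (8) to $|G_\theta|$ and then Lemma B.1(c) yields

$$\|G_\theta\|_4^2\lesssim\mathcal I(\theta)+\alpha\rho^2\lesssim\beta\Delta(\theta)+\alpha\Gamma.\tag{9}$$

On $\Theta$, we have $|\nabla h|\le|G_\theta|/\sqrt\alpha$. Also, $|s|^2/\beta$ is at most a sum of $O(d^r)$ terms of the form $u_i^2$, $(u_i^2-1)^2$ or $u_i^2u_j^2$. Therefore $\|s\|_4^2\lesssim\beta d^r$. By Cauchy–Schwarz and (8),

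$$\mathbb E|g_{12}|^2\le\|h(u)-h(u')\|_4^2\,\|s\|_4^2\lesssim\kappa d^r\|G_\theta\|_4^2.$$

An order-two U-statistic has variance at most $2/K$ times that of its kernel (Hoeffding, 1948). Thus

$$\mathbb E|\hat g|^2\le\mathcal I(\theta)+\frac2K\mathbb E|g_{12}|^2.$$

Combining this with (9) and $K\le2d^r$ proves (4). ∎

### B.3 Proof of Thm. 3.2

We follow the two-phase analysis of Stich (2019). It uses only unbiasedness and the inequality in (4), with any $M\ge1$ and $\Gamma\ge0$.

Put $D_t=\mathbb E|\theta_t-\theta^*|^2$ and $\Delta_t=\mathbb E\Delta(\theta_t)$. Projection is nonexpansive, $F$ is strongly convex, and $\eta_tM\beta\le1$. Hence

$$D_{t+1}\le(1-\alpha\eta_t)D_t-\eta_t\Delta_t+\eta_t^2M\alpha\Gamma.\tag{10}$$

The first $T$ steps have constant step size, so

$$D_T\le e^{-2T/t_0}D_0+\frac{2M\Gamma}{\alpha t_0}.$$

For $t\ge T$, write $j=j_t$ and multiply (10) by $(j-1)/\eta_t$:

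$$(j-1)\Delta_t\le\frac\alpha2\big[(j-1)(j-2)D_t-j(j-1)D_{t+1}\big]+2M\Gamma.$$

The bracket telescopes, and the weights $j_t-1$ sum to at least $T^2/2$. By convexity and $T\ge t_0$,

$$\mathbb E\Delta(\bar\theta)\le\frac{\alpha t_0^2D_T}{T^2}+\frac{4M\Gamma}{T}\le\alpha D_0e^{-2T/t_0}+\frac{6M\Gamma}{T}.$$

Choose the least $T\ge t_0$ that makes each term at most $\epsilon/2$. The algorithm uses $2KT$ evaluations, which gives the stated count. ∎

### B.4 Proof of Thm. 4.1

**A feature map.** Let $\mathcal H$ be the space of square-summable sequences indexed by $\gamma\in\mathbb N^d$, and put

$$\phi(x)\triangleq e^{-|x|^2/(2\ell^2)}\Big((x/\ell)^\gamma/\sqrt{\gamma!}\Big)_\gamma.$$

This map is smooth, and $\langle\phi(x),\phi(x')\rangle=e^{-|x-x'|^2/(2\ell^2)}$. In particular, $|\phi(x)|=1$. The noise $\langle S,W\rangle$ has covariance $\sigma^2\langle\Psi(x),\Psi(x')\rangle$, where

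$$\Psi\triangleq(S\otimes\phi)\otimes\phi.$$

**Fixed queries.** Fix $x_1,\dots,x_n$. Let $\mathcal L$ be the span of the $N$ functionals $g\mapsto\partial^\gamma g(x_i)$ with $|\gamma|\le k$. These functionals also act on vector-valued maps. We claim that, for elements of $\mathcal L$,

$$L\Psi=0\ \Longrightarrow\ LS=0,\qquad\quad (L_j\Psi)_j\text{ orthonormal}\ \Longrightarrow\ \sum_j|L_jS|^2\le N.\tag{11}$$

Let $U=\{L(S\otimes\phi):L\in\mathcal L\}$, a space of dimension at most $N$. By the Leibniz rule,

$$\partial^\gamma\Psi=\sum_{\nu\le\gamma}\binom\gamma\nu\,\partial^\nu(S\otimes\phi)\otimes\partial^{\gamma-\nu}\phi.$$

Hence $L\Psi\in U\otimes\mathcal H$ for every $L\in\mathcal L$.

View the elements of $U$ as Hilbert–Schmidt operators from $\mathcal H$ to $\mathcal A$, and take an orthonormal basis $(E_i)$ of $U$. Define the linear map $\mathcal T:U\otimes\mathcal H\to\mathcal A$ by $\mathcal T(E\otimes z)=Ez$. In this basis, $\mathcal T$ is the block row $[E_1\ E_2\ \cdots]$. Therefore

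$$\|\mathcal T\|_{\rm HS}^2=\sum_i|E_i|^2=\dim U\le N.$$

A second use of the Leibniz rule shows that, at each $x_i$,

$$\mathcal T\partial^\gamma\Psi=\partial^\gamma\big[(S\otimes\phi)\phi\big]=\partial^\gamma\big[S|\phi|^2\big]=\partial^\gamma S.$$

So $\mathcal T(L\Psi)=LS$ for all $L\in\mathcal L$. This gives the first part of (11). The second follows because $\sum_j|\mathcal Te_j|^2\le\|\mathcal T\|_{\rm HS}^2$ for any orthonormal family $(e_j)$.

**Adaptive queries.** Condition on the algorithm's randomness, and reveal the scalar answers one at a time. Apply Gram–Schmidt to the vectors $L\Psi$ as they arrive, and apply the same linear operations to the functionals and their answers. When a residual vector is zero, (11) shows that the answer is determined by earlier ones, and we discard it.

The remaining transcript is equivalent to

$$y_j=\langle a_j,A\rangle+L_j\langle S,W\rangle,\qquad a_j\triangleq L_jS.$$

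Here the vectors $L_j\Psi$ are orthonormal, and $L_j$ is determined by $y_1,\dots,y_{j-1}$.

Given $A$ and the previous answers, the next functional is fixed. By induction, the conditional law of the noise field is therefore the usual Gaussian conditional law for the realized functionals. Since $L_j\Psi$ is a unit vector orthogonal to its predecessors, $y_j$ has conditional law $\mathcal N(\langle a_j,A\rangle,\sigma^2)$.

The likelihood of $A$ is thus proportional to $\exp\big(-\sum_j(y_j-\langle a_j,A\rangle)^2/(2\sigma^2)\big)$. The posterior is Gaussian with $J=\sigma^{-2}\sum_ja_ja_j^\top$. Applying (11) to the realized queries gives $\operatorname{tr}J\le N/\sigma^2$. ∎

### B.5 Proof of Thm. 4.2

We choose absolute constants in this order: $c_1$ small, then $c$ small, then $d_0$ large.

**Construction.** For $r=1$, let $\mathcal A=\mathbb R^d$ and $S_0(x)=x$. For $r=2$, let $\mathcal A$ be the symmetric matrices and $S_0(x)=xx^\top/2$. In both cases $P\ge d^r/2$.

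Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put $R=4\sqrt d$ and $S(x)=\chi(|x|^2/R^2)S_0(x)$. Set

$$\lambda=20\log\frac{d^2}{\epsilon},\qquad \ell^2=\frac d\lambda,\qquad \tau^2=\frac{2^{12}\epsilon}{P},\qquad \sigma=\frac{c_1\delta}{\lambda^{3/2}d^{(r-1)/2}}.$$

The assumed range of $\epsilon$ gives

$$1\le\lambda\le d,\qquad \tau^2d^{r-1}\le2^{13}c\delta^2,\qquad 2^{-\lambda/2}\le(\epsilon/d^2)^6\le\epsilon d^{-7}.\tag{12}$$

The random potential is $V(x)=\frac12|x|^2+f(x)$, with $f$ as in (6). Queries to $V$ and to $f$ are equivalent.

**Step 1: The potential is admissible.** The function $f$ vanishes for $|x|\ge2R=8\sqrt d$. Its covariance has the feature map $\Phi=\tau S\oplus\sigma\Psi$.

By scaling, derivatives of $S$ of order $j\le3$ along unit vectors have norm $\lesssim R^{r-j}$. For $\phi$, the spectral representation of its kernel, with $\zeta\sim\mathcal N(0,\ell^{-2}I)$, gives

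$$|\partial_{v_1}\cdots\partial_{v_j}\phi|^2=\mathbb E\prod_{i=1}^j\langle\zeta,v_i\rangle^2\lesssim\ell^{-2j}.$$

By the Leibniz rule, the corresponding derivatives of $\Phi$ are bounded by

$$B_j\lesssim(\tau+\sigma\lambda^{j/2})\,d^{(r-j)/2}.$$

Consider the centered Gaussian process $Y(x,v)=v^\top\nabla^2f(x)v$ on $|x|\le2R$, $|v|\le1$. Its increments satisfy

$$\mathbb E\big(Y(x,v)-Y(x',v')\big)^2\le2B_3^2|x-x'|^2+8B_2^2|v-v'|^2.$$

The right side is the increment variance of $\sqrt2B_3\langle z,x\rangle+\sqrt8B_2\langle z',v\rangle$, for independent standard Gaussian vectors $z,z'$. By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increment variances has a smaller expected supremum (Adler & Taylor, 2007, Ch. 2). Apply this to $Y$ and $-Y$, both of which vanish at $v=0$:

$$\mathbb E\sup_x\|\nabla^2f(x)\|_{\rm op}\lesssim\sqrt d\,(RB_3+B_2)\lesssim(\tau+\sigma\lambda^{3/2})d^{(r-1)/2}\lesssim(\sqrt c+c_1)\delta.$$

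By Markov's inequality, the event $\mathcal E_1=\{V\in\mathcal V_\delta\}$ has probability at least $0.95$.

**Step 2: Gaussian averaging erases the field.** Let $\mathcal E_2$ be the event $\{|A|\le\sqrt d\}$ for $r=1$, and $\{\|A\|_{\rm op}\le\frac12\}$ for $r=2$. In the first case, $\mathbb E|A|^2=2^{12}\epsilon$. In the second, the comparison above applied to $v^\top Av$ gives $\mathbb E\|A\|_{\rm op}\lesssim\tau\sqrt d$. Thus $\mathbb P(\mathcal E_2)\ge0.95$ for small $c$.

Fix $A$ in $\mathcal E_2$, and let $V_A(x)=\frac12|x|^2+\langle S_0(x),A\rangle$. The distribution with potential $V_A$ is exactly $q_{\theta_A}$, where

$$\theta_A=(m_A,C_A)=\begin{cases}(-A,\ I),&r=1,\\ \big(0,\ (I+A)^{-1/2}\big),&r=2.\end{cases}$$

In both cases $|A|\le\sqrt d$, $|m_A|\le\sqrt d$ and $\frac23I\preceq C_A^2\preceq2I$.

Write $x=m_A+C_Au$, and let $s$ be the score at $\theta_A$. The VI objective of $V_A$ is stationary at $\theta_A$, so the objective $F$ of $V$ satisfies

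$$\nabla F(\theta_A)=\mathbb E_u[(V-V_A)(x)\,s(u)]=Z_1+Z_2,$$

where

$$Z_1=\mathbb E_u\big[\langle S_0(x),W(x)\rangle s(u)\big],\qquad Z_2=\mathbb E_u\big[\langle S(x)-S_0(x),A+W(x)\rangle s(u)\big].$$

The tensor $Q(u)=S_0(x)\otimes s(u)$ is a polynomial of degree at most four, with $\mathbb E|Q|^2\lesssim d^4$.

To bound $Z_1$, take $\omega\sim\mathcal N(0,2\ell^{-2}I)$. The spectral representation of the covariance of $W$ gives

$$\mathbb E_W|Z_1|^2=\sigma^2\,\mathbb E_\omega\big|\mathbb E_u[e^{i\langle C_A\omega,u\rangle}Q(u)]\big|^2.$$

The projection of $e^{i\langle\xi,u\rangle}$ onto Hermite polynomials of degree at most four has squared norm

$$e^{-|\xi|^2}\sum_{j=0}^4\frac{|\xi|^{2j}}{j!}\le16e^{-|\xi|^2/2}.$$

Using Cauchy–Schwarz, $\sigma\le1$, $|C_A\omega|^2\ge|\omega|^2/2$ and $\lambda\le d$, we obtain

$$\mathbb E_W|Z_1|^2\lesssim d^4\,\mathbb Ee^{-|\omega|^2/4}=d^4(1+\lambda/d)^{-d/2}\le d^4\,2^{-\lambda/2}.$$

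The integrand of $Z_2$ vanishes unless $|x|>R$. This forces $|u|>2\sqrt d$, which has probability at most $e^{-d/2}$. Cauchy–Schwarz gives

$$\mathbb E_W|Z_2|^2\le e^{-d/2}(|A|^2+\sigma^2)\,\mathbb E|Q|^2\lesssim d^5\,2^{-\lambda/2}.$$

By (12), $\mathbb E_W|\nabla F(\theta_A)|^2\lesssim\epsilon/d^2$. For $d\ge d_0$, the event

$$\mathcal E\triangleq\mathcal E_1\cap\mathcal E_2\cap\{|\nabla F(\theta_A)|\le\sqrt\epsilon\}$$

therefore has probability at least $4/5$.

**Step 3: Solving VI estimates $A$.** On $\mathcal E$, the objective $F$ is $\frac12$-strongly convex, so $|\theta_A-\theta^*|\le2\sqrt\epsilon$. If the algorithm succeeds, then also $|\hat\theta-\theta^*|\le2\sqrt\epsilon$. Hence $|\hat\theta-\theta_A|\le4\sqrt\epsilon$.

Write $\hat\theta=(\hat m,\hat C)$. For $r=1$, put $\hat A=-\hat m$. For $r=2$, project $\hat C$ onto $\{C\succeq\sqrt{2/3}\,I\}$ to obtain $\tilde C$, and put $\hat A=\tilde C^{-2}-I$. That set contains $C_A$. On it, the identity $C^{-1}-D^{-1}=C^{-1}(D-C)D^{-1}$ shows that $C\mapsto C^{-2}$ is Lipschitz with constant $2(3/2)^{3/2}<4$.

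For potentials outside $\mathcal V_\delta$, stop the algorithm after $n$ queries and give it an arbitrary output if necessary. In both cases,

$$\mathbb P\big(|\hat A-A|^2\le256\epsilon\big)\ge\tfrac12\mathbb P(\mathcal E)\ge\tfrac25.\tag{13}$$

**Step 4: Estimating $A$ takes many queries.** Let $N=n\binom{d+k}{k}$, and suppose that $N\le\sigma^2P/(2\tau^2)$. By Thm. 4.1, $\operatorname{tr}J\le P/(2\tau^2)$. At least $j=\lceil P/2\rceil$ eigenvalues of $J$ are then at most $\tau^{-2}$. In those directions, the posterior variance of $A$ is at least $\tau^2/2$.

By Anderson's inequality, a ball of fixed radius has the largest Gaussian probability when centered at the mean. Let $X$ be chi-squared with $j$ degrees of freedom. Since $256\epsilon=\tau^2P/16$, Chebyshev's inequality gives

$$\mathbb P\big(|\hat A-A|^2\le256\epsilon\big)\le\mathbb P(X\le P/8)\le\mathbb P(X\le j/4)\le\frac{32}{9j}<\frac8P.$$

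This contradicts (13) for $d\ge d_0$. Consequently,

$$N>\frac{\sigma^2P^2}{2^{13}\epsilon}\ge\frac{c_1^2\delta^2d^{r+1}}{2^{15}\lambda^3\epsilon},$$

which is the claimed bound. ∎

### B.6 Proof of Cor. 4.3

The lower bound follows from Thm. 4.2 and $\binom{d+k}{k}\lesssim d^k$ for $k\le2$.

For the upper bound, take $\alpha=1-\delta$, $\beta=1+\delta$ and $\theta_0=(0,I)$. Then $\rho\le2\delta$, and (2) gives $\Gamma\le8\delta^2d$.

The map $\nabla V(x)-x$ is $\delta$-Lipschitz and vanishes for $|x|\ge8\sqrt d$, so its norm is at most $4\sqrt d$. Since $\mathbb E_{q_{\theta^*}}\nabla V=0$, we get $|m^*|\le4\sqrt d$. Together with $\theta^*\in\Theta$, this gives $|\theta_0-\theta^*|^2\le17d$.

For each $k$, we now give an unbiased estimator satisfying the inequality in (4), with $\Gamma$ replaced by $8\delta^2d$. Unbiasedness follows from (7).

- For $k=0$, use (1) with $K=2$. Thm. 3.1 gives $M\lesssim d^r$.
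- For $k=1$, use $(G_\theta,\Pi[G_\theta u^\top])$, the estimator of Roeder et al. (2017). Its squared norm is at most $|G_\theta|^2(1+|u|^2)$ for $r=2$, and at most $|G_\theta|^2(1+\max_iu_i^2)$ for $r=1$. Cauchy–Schwarz and (9) give $M\lesssim d$ and $M\lesssim\log(2d)$, respectively.
- For $k=r=2$, use $(G_\theta,\Pi\nabla G_\theta)$. Splitting $\nabla G_\theta$ into its mean and fluctuation bounds the second moment by $2\mathcal I(\theta)+\alpha\rho^2d$. Lemma B.1 gives $M\lesssim1$.

In each case, the argument of Appx. B.3 yields $\mathbb E\Delta(\bar\theta)\le\epsilon/2$ after

$$O\big(M\log(e+d/\epsilon)+M\delta^2d/\epsilon\big)$$

queries. Since $\delta^2d/\epsilon\ge1$, this is $\widetilde O(\delta^2d^{r+1-k}/\epsilon)$. Markov's inequality gives success probability at least $1/2$. ∎

## C Limitations

Our bounds match in $d$, $\epsilon$ and $\delta$ only up to logarithms, and the lower bound makes no claim for $\epsilon<e^{-cd}$. We do not determine the optimal dependence on a large condition number. With exact values, numerically differentiating $V$ and using reparameterization gives the same dependence on $d$ and $\epsilon$ as Thm. 3.2, up to logarithms, with a better dependence on $\kappa$. Algo. 1 also requires bounds on $\alpha$ and $\beta$. Finally, the lower bound is a worst-case statement for black-box access, so it does not rule out faster methods that exploit a known model structure.
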